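# Limits of Nesterov acceleration with the random Barzilai–Borwein step size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mini-batches; Barzilai–Borwein method; Momentum; Lower bounds; Convex optimization

**Abstract.** The random Barzilai–Borwein (RBB) rule computes a secant step size on $b_2$ random samples and divides it by $b_2$. Its combination with Nesterov's momentum, Acc-Prox-SVRG-RBB, was proposed without a convergence analysis. We study this method on sums of $n>b_2$ smooth, strongly convex functions with large condition number $\kappa$, allowing any restart period and any prescribed momentum schedule in $[0,1]$. If $b_2$ is below a constant multiple of $\kappa$, the method diverges in expectation on some problem. For every $b_2$, it needs $\Omega(\sqrt{\kappa b_2})$ iterations in the worst case to reduce the error by a fixed factor. Hence every tuning requires $\Omega(\kappa)$ iterations and $\Omega(\kappa^2)$ component gradients. The iteration bound is sharp for the gradient norm: when $b_2\ge30\kappa$, it is attained with full gradients and a constant momentum. We also bound the expected error of every linear method with prescribed coefficients and RBB steps. If $b_2\le n/2$ and $640b_2\le\kappa\le2b_2\binom n{b_2}$, such a method needs $\Omega(\kappa\log(1/\varepsilon))$ curvature samples to reach relative accuracy $\varepsilon$.

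## 1. Introduction

Many learning problems ask for the minimizer of an average of $n$ functions, with $n$ too large for frequent gradient computations. Variance-reduced methods such as SVRG (Johnson and Zhang, 2013) and mS2GD (Konečný et al., 2016) solve smooth, strongly convex problems of this kind with $O((n+\kappa)\log(1/\varepsilon))$ component gradients.

These methods have been improved in two ways. (1) Momentum lowers the dependence on the condition number $\kappa$, as in Acc-Prox-SVRG (Nitanda, 2014) and Katyusha (Allen-Zhu, 2018). (2) The step size of Barzilai and Borwein (1988), abbreviated BB, replaces a hand-tuned constant by a curvature estimate, as in SVRG-BB (Tan et al., 2016). Yang et al. (2018) proposed the random BB (RBB) step size, which is recomputed in every iteration from a fresh batch of $b_2$ samples. They also inserted it into Acc-Prox-SVRG, reported favorable experiments, and left the convergence of that method open.

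Can a method keep both improvements? We show that, in the worst case, Acc-Prox-SVRG-RBB cannot. Its step sizes lie between $1/(b_2L)$ and $1/(b_2\mu)$. Its stability turns out to be governed by the upper end of this interval, and its speed by the lower end.

Several earlier works are related to this question. Yang et al. (2019a) returned to BB steps in accelerated stochastic methods, and Yang et al. (2019b) inserted the RBB rule into SARAH. Both report upper bounds. Yang and Yuan (2026) determined the worst-case asymptotic rate of the BB method on quadratics. Burdakov et al. (2019) gave a strongly convex function on which the undamped BB method, without momentum, cycles. Their long steps come from secant pairs in a nearly flat region, and we use the same source of long steps.

For momentum methods, Lessard et al. (2016) found a cycle of the heavy-ball method. Goujaud et al. (2023) used cycles in the plane to rule out its acceleration for all constant parameters. Ma and Zhang (2026) proved a heavy-ball lower bound for all prescribed nonnegative schedules on smooth convex functions. Gürbüzbalaban et al. (2026) showed that delayed gradients prevent Nesterov's method from attaining its usual rate. These results do not cover step sizes that react to the objective. Such step sizes can be compatible with acceleration, as Li and Lan (2023) showed for a rule that restricts their growth. We know of no published lower bound for damped BB steps that covers all momentum schedules.

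Our contributions, for smooth and strongly convex components, are the following.

- For large $\kappa$, $b_2<n$ and any prescribed momentum schedule in $[0,1]$, Acc-Prox-SVRG-RBB needs $b_2=\Omega(\kappa)$ to converge on all problems. It also needs $\Omega(\sqrt{\kappa b_2})$ iterations to reduce the error by a fixed factor (Theorem 1).
- With full gradients and $b_2\ge30\kappa$, a constant momentum attains this iteration bound for the gradient norm (Theorem 2). With full gradients, constant momentum $\beta$ and epochs of length at least $1/(1-\beta)$, the stability threshold is $b_2=\Theta(\kappa/(1-\beta)^2)$.
- Under the batch conditions in the abstract, no linear method with prescribed coefficients and RBB steps has expected complexity sublinear in $\kappa$ (Theorem 3).

Section 2 states the problem, and Section 3 specifies the algorithm. Section 4 gives the lower and upper bounds. Section 5 treats other algorithms and the scope of the results, and Section 6 concludes. All proofs are in the Appendix.

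## 2. Problem statement and background

We consider

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$

with minimizer $w_*$. For a batch $S\subset\{1,\dots,n\}$, let $F_S=|S|^{-1}\sum_{i\in S}f_i$. Batches are independent, uniformly random subsets of the stated size. Norms are Euclidean.

The error $\mathcal E(w)$ denotes either $F(w)-F(w_*)$ or $\|\nabla F(w)\|^2$. All our lower bounds hold for both.

## 3. The algorithm

### 3.1. Random Barzilai–Borwein step size

Let $v_k=w_k-w_{k-1}$, and draw a batch $S_2$ of size $b_2$. The RBB step size of Yang et al. (2018, Eq. (7)) is

$$\eta_k=\frac1{b_2\hat h_k},\qquad \hat h_k=\frac{v_k^T\big(\nabla F_{S_2}(w_k)-\nabla F_{S_2}(w_{k-1})\big)}{\|v_k\|^2}.\tag{2}$$

If $v_k=0$, the quotient is formed from $w_k$ and its translate by a fixed unit vector. We write $h_k$ for the same quotient with $F$ in place of $F_{S_2}$. It is the conditional mean of $\hat h_k$.

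### 3.2. Acc-Prox-SVRG with random Barzilai–Borwein step size

Replacing the constant step size in the method of Nitanda (2014) by (2) gives Algorithm 1 for problem (1). We use one iteration counter for all epochs.

> **Algorithm 1** Acc-Prox-SVRG-RBB
>
> **Parameters:** epoch length $m$, batch sizes $b_1,b_2$, initial point $w_0=w_{-1}$, initial step size $\eta_0>0$, and momenta $\beta_k\in[0,1]$, with $\beta_k=0$ when $m$ divides $k$.
>
> **for** $k=0,1,2,\dots$ **do**
> 1. If $m$ divides $k$, set $\widetilde w=w_k$ and compute $\nabla F(\widetilde w)$.
> 2. Set $y_k=w_k+\beta_kv_k$.
> 3. Draw $S_1$ of size $b_1$ and set $G_k=\nabla F_{S_1}(y_k)-\nabla F_{S_1}(\widetilde w)+\nabla F(\widetilde w)$.
> 4. Set $w_{k+1}=y_k-\eta_kG_k$ and compute $\eta_{k+1}$ by (2).

**Remark.** The last step size of an epoch is carried into the next, so $\eta_0$ is used once. If it were reused in every epoch, $m=1$ would give hand-tuned gradient descent with no BB step at all. Unless stated otherwise, the parameters are *prescribed*: they may depend on $n$, $\mu$, $L$ and the horizon, but not on the run. The choice $\beta_k\equiv0$ gives mS2GD-RBB.

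## 4. Convergence analysis

We make two assumptions throughout.

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex.

We set $\kappa=L/\mu$. A *problem* consists of functions satisfying these assumptions and an initial point $w_0\ne w_*$. On every problem, $h_k$ and $\hat h_k$ lie in $[\mu,L]$.

The first lemma disposes of small curvature batches.

**Lemma 1.** *If $b_2<n$ and $\kappa\ge64(b_2+1)^3$, there is a one-dimensional quadratic problem on which $\mathbb E\,\mathcal E(w_k)\ge2^{k-3}\mathcal E(w_0)$ for all $k$.*

The second lemma is the main construction, and it uses no sampling noise. Empty products equal one.

**Lemma 2.** *Let $c_0=10^{-11}$ and $C_0=2\cdot10^{43}$. Let $T\ge M\ge1$ be integers with*

$$\kappa M^2\ge C_0b_2,\qquad MT\le c_0b_2.\tag{3}$$

*Put $J=\lceil10^{-22}M\rceil$ and $W=M+J-2$. Call a time $\ell$* loaded *if $\beta_{\ell+1}\cdots\beta_{\ell+W}\ge1/2$. There is a problem in $\mathbb R^2$ with $f_1=\dots=f_n$ on which $\mathcal E(w_k)\ge10^{-12}\mathcal E(w_0)$ for all $k\le T$. If every $T$ consecutive times include a loaded one, then the inequality holds for all $k$, and $\mathcal E(w_k)\to\infty$.*

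The objective in Lemma 2 is a sum of three ridge functions. One ridge supplies a large constant gradient. A second ridge controls the measured curvature, and hence the step size. While the momentum is weak, this ridge keeps the steps short. At a loaded time it becomes flat, and a burst of long steps throws the iterate far away. The ridges then exchange roles at a larger scale.

The two lemmas give the following lower bound.

**Theorem 1.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $b_2<n$, and let $b_1,m,\eta_0$ and $(\beta_k)$ be any prescribed parameters.*

*(i) There is a problem on which $\mathbb E\,\mathcal E(w_k)\ge c\,\mathcal E(w_0)$ for all $k\le c\sqrt{\kappa b_2}$.*

*(ii) Let $\beta\in[0,1]$. Suppose that $\beta_k\ge\beta$ whenever $m$ does not divide $k$, and that*

$$b_2\le c\,\kappa\min\{m,\,1/(1-\beta)\}^2.\tag{4}$$

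*Then there is a problem on which $\mathbb E\,\mathcal E(w_k)\ge c\,\mathcal E(w_0)$ for all $k$ and $\mathbb E\,\mathcal E(w_k)\to\infty$. In particular, this holds for every schedule if $b_2\le c\kappa$.*

*If $b_2\ge1/c_0$, the runs are deterministic and $b_2=n$ is allowed. In that case, (ii) also holds when each $\beta_k\in[\beta,1]$ is a function of the preceding run, including $\eta_k$.*

The next theorem shows that both parts have the right order.

**Theorem 2.** *Let $b_1=n$, $0\le\beta<1$, $b_2\ge30\kappa/(1-\beta)^2$ and $\eta_0\le1/(\mu b_2)$. The following hold on every problem.*

*(i) If $\beta_k\le\beta$ for all $k$, then $\|\nabla F(w_N)\|^2\le e^{-(N-1)/(5\kappa b_2)}\|\nabla F(w_0)\|^2$.*

*(ii) If $m\ge N$ and $\beta_k=\beta$ for $0<k<N$, then*

$$\mathbb E\|\nabla F(w_N)\|^2\le2\exp\Big(-\frac N{20(1-\beta)b_2}\Big)\|\nabla F(w_0)\|^2.$$

*In particular, with $\beta=1-\sqrt{30\kappa/b_2}$, any $N\ge110\sqrt{\kappa b_2}\ln(2/\varepsilon)$ gives $\mathbb E\|\nabla F(w_N)\|^2\le\varepsilon\|\nabla F(w_0)\|^2$.*

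These results have the following consequences for large $\kappa$.

- For $30\kappa\le b_2<n$, the best tuning needs $\Theta(\sqrt{\kappa b_2})$ iterations to reduce the expected squared gradient norm by a small fixed factor. This is the usual bound for Nesterov's method with the smallest possible RBB step size, $1/(b_2L)$.
- A guarantee on all problems forces $b_2>c\kappa$. It therefore costs $\Omega(\kappa)$ iterations and $\Omega(\kappa^2)$ component gradients. Theorem 2 attains $O(\kappa)$ iterations with $b_2=\lceil30\kappa\rceil$ and $\beta=0$, so momentum does not improve the optimal order.
- For constant momentum, $b_1=n$ and $m\ge1/(1-\beta)$, the stability threshold is $b_2=\Theta(\kappa/(1-\beta)^2)$.
- Nitanda's momentum formula, applied to the current step size, is $\beta_k=(1-\sqrt{\mu\eta_k})/(1+\sqrt{\mu\eta_k})\ge1-2/\sqrt{b_2}$. With this formula, the method diverges on some problem for every $b_2\ge1/c_0$, provided $m\ge\sqrt{b_2}$.

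We do not use Theorem 1 of Yang et al. (2018). Its hypothesis holds for $b_2=1$, $b_1>6\kappa$ and large $m$, where Lemma 1 gives divergence once $\kappa\ge512$. Its proof replaces the step size by an upper bound in a term with a negative sign.

## 5. Discussion

The RBB rule was proposed as a component that can be inserted into other algorithms. We now ask whether a different algorithm could make better use of it.

A *linear method with RBB steps* forms directions $G_0,\dots,G_N$. Each $G_k$ is a linear combination of component gradients at points of the form $w_0-\sum_{j<k}\alpha_j\eta_jG_j$. The output is $\widehat w=w_0-\sum_{k\le N}\omega_k\eta_kG_k$. The number $\eta_0$ is prescribed. Each later $\eta_k$ is given by (2), with a fresh batch and any pair of distinct points.

All coefficients and component indices are prescribed, or drawn independently of the problem and the curvature batches. The class contains Algorithm 1, the RBB versions of mS2GD, SARAH and the heavy-ball method, and any prescribed rescaling of their step sizes.

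**Theorem 3.** *Let $b_2\le n/2$ and $320b_2<\kappa\le2b_2\binom n{b_2}$. For every linear method with RBB steps, there is a one-dimensional quadratic problem on which*

$$\mathbb E\,\mathcal E(\widehat w)\ge\frac1{10}\Big(1-\frac{320b_2}\kappa\Big)^N\mathcal E(w_0).$$

*If $\kappa\ge640b_2$, relative accuracy $\varepsilon$ therefore requires $b_2N\ge\frac\kappa{640}\ln\frac1{10\varepsilon}$ curvature samples.*

When $\kappa\gg n$ in this range, no such method attains Katyusha's complexity $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$. The proof combines the polynomial method of Arjevani and Shamir (2016) with the scalar inequality behind the uncertainty threshold principle of Athans et al. (1977).

The results have several limits.

- The constants in Theorem 1 are very large and have not been optimized. The theorem says nothing quantitative about benchmark data sets.
- Theorem 1(i) concerns a fixed reduction of the error. It does not cover adaptive restarts.
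- Theorem 2 uses full gradients, so it matches the iteration bound but not the gradient count.
- Theorem 3 concerns the expected error, and may be driven by rare batches.

## 6. Conclusion

For $b_2\ge30\kappa$, the optimal worst-case iteration complexity of Acc-Prox-SVRG-RBB under prescribed momentum is $\Theta(\sqrt{\kappa b_2})$, measured by a fixed reduction of the gradient norm. For large $\kappa$ and $b_2\le c\kappa$ with $b_2<n$, no prescribed schedule converges in expectation on all problems. The RBB step size thus removes the worst-case benefit of Nesterov's momentum. Whether adaptive restarts can recover part of that benefit remains open.

## Appendix

In the lower bounds we take $\mu=1$. This loses no generality, because dividing every $f_i$ by $\mu$ and multiplying $\eta_0$ by $\mu$ leaves the iterates unchanged.

### A.1. Proof of Lemma 1

Write $b=b_2$. Let $f_i(w)=\frac t2a_iw^2$ and $w_0=1$, with $t\in\{1,8\}$. Take $a_i=\kappa/8$ for $j=\lfloor n/(b+1)\rfloor\ge1$ indices, and $a_i=1$ for the others. Then

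$$\frac1{2(b+1)}\le\frac jn\le\frac1{b+1}.$$

Put $s=\eta_0F''$. We can choose $t$ so that $s\le1/4$ or $s\ge2$. In either case, $w_1=1-s$ and $y_1=1-(1+\beta_1)s$ have modulus at least $1/2$.

For $k\ge1$, the step size $\eta_k=1/(t\sum_{i\in S_2}a_i)$ is independent of $(w_k,y_k,G_k)$. With probability at least $1/(b+1)$, the batch misses all $j$ large coefficients, and $\eta_k=1/(tb)$. With probability at least $1/(2(b+1))$, it contains one, and $\eta_k\le1/(2tb)$. Also, $F''\ge t\kappa/(16(b+1))$. Hence

$$\operatorname{Var}(\eta_k)(F'')^2\ge\frac{\kappa^2}{2048(b+1)^6}\ge2.$$

Both $w_{k+1}$ and $y_{k+1}$ are affine in $\eta_k$, with slopes $-G_k$ and $-(1+\beta_{k+1})G_k$. Since $G_k$ is conditionally unbiased,

$$\min\{\mathbb Ew_{k+1}^2,\ \mathbb Ey_{k+1}^2\}\ge\operatorname{Var}(\eta_k)\,\mathbb EG_k^2\ge2\,\mathbb Ey_k^2.$$

The claim follows by induction. □

### A.2. Proof of Lemma 2

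All components equal $F$. With $\gamma=1/b_2$, the iteration is

$$v_{k+1}=\beta_kv_k-\eta_k\nabla F(y_k),\qquad\eta_k=\gamma/h_k\quad(k\ge1).\tag{5}$$

Put $\delta=10^{-6}$, $K=10^{22}$ and $\Lambda=A/(\gamma M^2)$, where $A\in\{10^{33},10^{43}\}$ is chosen in Step 3. By (3), $1/\delta\le\Lambda\le\kappa/2$. Define

$$\rho_j=\sum_{i=0}^{M-1}\beta_{j+1}\cdots\beta_{j+i}\in[1,M].$$

Without further gradients, the velocity $v_{j+1}$ would produce the displacement $\rho_jv_{j+1}$ in $M$ steps.

**The functions.** Let $e_p,e_q,e_r\in\mathbb R^2$ be unit vectors with sum zero, so their pairwise inner products are $-1/2$. Write $p(w)=e_p^Tw$, and similarly $q(w)$ and $r(w)$. The labels $p,q,r$ will be permuted during the construction. Let

$$F(w)=\tfrac12\|w\|^2+\sum_{i\in\{p,q,r\}}\psi_i(e_i^Tw).$$

Each $\psi_i$ is $C^1$, vanishes on $(-\infty,0]$, and has a piecewise constant second derivative with values in $[0,\Lambda]$. Since $\sum_ie_ie_i^T=\frac32I$, the function $F$ is $1$-strongly convex and $2\Lambda$-smooth, with minimizer $0$. Moreover,

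$$h_k=1+\sum_i\frac{(e_i^Tv_k)^2}{\|v_k\|^2}\int_0^1\psi_i''\big(e_i^T(w_{k-1}+sv_k)\big)\,ds.\tag{6}$$

We modify the $\psi_i$ while the algorithm runs, in the manner of a resisting oracle (Nemirovski and Yudin, 1983). Each modification changes $\psi_i''$ only on a half-line $(x,\infty)$ with $x>0$. Here $x\ge e_i^Tz$ for every point $z$ at which a gradient has been evaluated. The preceding run is therefore unchanged.

We say that $F$ is *armed at scale $R$* if

$$\psi_p''=\Lambda\text{ on }(R/2,R),\qquad\psi_p''=0\text{ on }(R,\infty),\qquad\psi_q''=\delta\Lambda\text{ on }(\delta R,\infty).$$

In that case, put $g=\psi_p'(R)\in[\Lambda R/2,\Lambda R]$ and define the convex sets

$$\Omega=\{w:p(w)\ge R,\ q(w)\ge R,\ \|w\|\le110R\},\qquad\mathcal K=\{v:q(v)\ge0.4\|v\|\}.$$

On $\Omega$ we have $r(w)<0$, so $\nabla F(w)=ge_p+\psi_q'(q(w))e_q+w$. Therefore

$$\|\nabla F(w)-ge_p\|\le221\delta\Lambda R\le g/1000\quad\text{and}\quad-\nabla F(w)\in\mathcal K\setminus\{0\}\qquad(w\in\Omega).\tag{7}$$

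These estimates remain valid if $\psi_q''$ is lowered anywhere in $(\delta R,\infty)$.

**Two states.** The run is *launched* at time $j$ and scale $R$ if the following hold.

- (L1) $F$ is armed at scale $R$, and $\psi_p''\ge\delta\Lambda$ on $(p(w_j),R)$.
- (L2) $\|w_k\|,\|y_k\|\le\delta R$ for all $k\le j$.
- (L3) The vector $V=v_{j+1}$ satisfies $\big\|V/\|V\|+e_r\big\|\le1/50$ and $10R\le\rho_j\|V\|\le20R$.

It is *parked* at time $t\ge1$ and scale $R$ if the following hold.

- (P1) $F$ is armed at scale $R$, $p(w_t),q(w_t)\ge4R$, and $h_t\ge0.16\delta\Lambda$.
- (P2) The points $w_0,\dots,w_t,y_0,\dots,y_{t-1}$ have norm at most $21R$ and $q$-coordinate at most $q(w_t)$.
- (P3) $v_t\in\mathcal K\setminus\{0\}$ and $\rho_{t-1}\|v_t\|\le21R$. In addition, either $p(v_t)\ge0$ or $\rho_{t-1}\|v_t\|\le R/4$.

**Step 1: a launched run becomes parked at the same scale, with $p(w_k)$ increasing meanwhile.**

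Let $B_k=\beta_{j+1}\cdots\beta_{k-1}$, so that $\rho_j=\sum_{k=j+1}^{j+M}B_k$. Let $t$ be the first index with $\|V\|\sum_{k=j+1}^tB_k\ge9R$. By (L3), $t\le j+M$ and $\|V\|\sum_{k=t}^{j+M}B_k>R$. Since $B_k$ is nonincreasing,

$$B_k\|V\|\ge R/M\qquad(j<k\le t).\tag{8}$$

We prove by induction that

$$\|v_k-B_kV\|\le B_k\|V\|/100\qquad(j<k\le t).\tag{9}$$

This is trivial for $k=j+1$. Suppose that it holds up to $k$. Since $p(V),q(V)\ge0.48\|V\|$, we have

$$p(v_i),\,q(v_i)\ge0.47B_i\|V\|\ge0.4\|v_i\|\qquad(j<i\le k).\tag{10}$$

By (L2) and (L3), $\|w_k\|\le21R$, and also $\|y_k\|\le21R$ if $k<t$.

Consider a point $z$ between $w_{k-1}$ and $w_k$. By (10), $p(z)\ge p(w_j)$ and $z-w_j\in\mathcal K$. If $p(z)<R$, then $\psi_p''\ge\delta\Lambda$ at $z$. Otherwise $q(z)\ge0.4(1-\delta)R-\delta R>\delta R$, so $\psi_q''=\delta\Lambda$ at $z$. Thus (6) and (10) give $h_k\ge0.16\delta\Lambda$.

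For $k<t$, it follows that

$$\eta_k\|\nabla F(y_k)\|\le\frac{42\gamma\Lambda R}{0.16\delta\Lambda}\le\frac{300\gamma R}\delta.$$

By (5) and $\gamma M^2\le c_0$, we obtain $\|v_{k+1}-B_{k+1}V\|\le300\gamma MR/\delta\le R/(100M)$. Together with (8), this proves (9).

Now (10) gives $p(w_t),q(w_t)\ge0.47\cdot9R-\delta R\ge4R$, so (P1) holds. Property (P3) follows from (10) and

$$\rho_{t-1}\|v_t\|\le1.01\|V\|\sum_{k=t}^{t+M-1}B_k\le1.01\rho_j\|V\|\le21R.$$

For (P2), it remains to exclude $q(y_k)>q(w_t)$ with $j<k<t$. In that event, (10) would give $p(y_k)\ge0.4(4-\delta)R-\delta R\ge R$, so $y_k\in\Omega$. Then (7) would give $q(y_k)\le q(w_{k+1})\le q(w_t)$, a contradiction.

**Step 2: a parked run stays in $\Omega$, and is launched at a larger scale if a loaded time occurs within $T$ steps.**

Suppose that $\{t+1,\dots,t+T\}$ contains a loaded time. Let $\ell$ be the first one, and put $j=\ell+J-1$. We make two modifications.

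- As soon as $w_{\ell-1}$ is computed, set $\psi_q''=0$ on $(q(w_{\ell-1}),\infty)$.
- As soon as $w_j$ is computed, set $\psi_q''=\delta\Lambda$ on $(q(w_j),\infty)$.

If there is no such loaded time, put $\ell=j=t+T$ and make no further modification.

We first record the effect of the unloaded times:

$$\Sigma_i:=\sum_{k=i}^j\beta_{i+1}\cdots\beta_k\le4\rho_i\le4M\qquad(t-1\le i\le j).\tag{11}$$

If $M=1$, every time is loaded, so $j=t+1$ and $\Sigma_i\le3$. Let $M\ge2$. The terms of $\Sigma_i$ are nonincreasing, so its first $W+2\le2M$ terms sum to at most $2\rho_i$. Every later index $k$ satisfies $t+1\le k-W\le\ell-1$. Hence $k-W$ is not loaded, and term $k$ is at most half of term $k-W$. This gives $\Sigma_i\le2\rho_i+\Sigma_i/2$, which proves (11).

Next we show by induction that $w_k,y_k\in\Omega$ for $t\le k\le j$. Suppose that this holds for the indices $t,\dots,k-1$. By (5), (7) and (P3), the velocities $v_t,\dots,v_k$ lie in $\mathcal K\setminus\{0\}$. Moreover, $q$ is nondecreasing along $w_t,y_t,\dots,w_k,y_k$. With (P2), this shows that the modifications made so far are admissible.

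The steps $i\in\{t,\dots,k-1\}$ are of two kinds.

- *Short steps, $i<\ell$.* By (P1) and (6), $h_i\ge0.16\delta\Lambda$. Hence $\eta_i\|\nabla F(y_i)\|\le7\gamma R/\delta$. There are at most $T$ such steps, so by (3) these quantities sum to at most $R/(8M)$.
- *Long steps, $i\ge\ell$.* All three $\psi''$ vanish between $w_{i-1}$ and $w_i$. Hence $h_i=1$, $\eta_i=\gamma$ and $\eta_i\|\nabla F(y_i)\|\le1.001\gamma\Lambda R$. There are at most $J-1$ such steps before $k$.

By (5), each of $w_k-w_t$ and $y_k-w_t$ is a nonnegative combination of $v_t$ and the vectors $-\eta_i\nabla F(y_i)$. By (11), the coefficient of $v_t$ is at most $4\rho_{t-1}$, and that of a short step is at most $4M$. The coefficient of a long step is at most $J$.

The short steps therefore contribute at most $R/2$ in norm. Since $J(J-1)\le2M^2/K^2$, the long steps contribute at most $2.002AR/K^2\le R/2$. By (P1)–(P3), both $w_k$ and $y_k$ have norm at most $21R+84R+R$, have $p\ge4R-R-R$, and have $q\ge4R$. This completes the induction.

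Suppose now that the loaded time $\ell$ exists. Step $j$ is also long, so

$$V:=v_{j+1}=\beta_\ell\cdots\beta_jv_\ell-\gamma\sum_{k=\ell}^j\beta_{k+1}\cdots\beta_j\nabla F(y_k).$$

Because $\ell$ is loaded,

$$\theta:=\gamma g\sum_{k=\ell}^j\beta_{k+1}\cdots\beta_j\ge\frac{\gamma gJ}2\ge\frac A{4K}\cdot\frac RM.$$

Each of the $M$ terms of $\rho_{t-1}$ is at least $\beta_t\cdots\beta_{\ell+W}\ge\frac12\beta_t\cdots\beta_\ell$. Using (P3) and the bound on the short steps, we get

$$\|\beta_\ell v_\ell\|\le\frac{2\rho_{t-1}}M\|v_t\|+\frac R{8M}\le\frac{43R}M.$$

Since $A/K\ge10^{11}$, (7) gives $\|V+\theta e_p\|\le\theta/1000+43R/M\le\theta/100$. Consequently,

$$\big\|V/\|V\|+e_p\big\|\le1/50,\qquad R':=M\|V\|/20\ge10^9R.$$

Also, $j+M-1=\ell+W$ implies $M/2\le\rho_j\le M$. Hence $10R'\le\rho_j\|V\|\le20R'$.

Before the gradient at $w_{j+1}$ is evaluated, relabel the old $(q,r,p)$ as the new $(p,q,r)$. In the new labels, set

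$$\psi_p''=\Lambda\text{ on }(R'/2,R'),\qquad\psi_p''=0\text{ on }(R',\infty),\qquad\psi_q''=\delta\Lambda\text{ on }(\delta R',\infty).\tag{12}$$

All evaluated points have norm at most $110R\le\delta R'$, so (12) is admissible. The new $\psi_p''$ equals $\delta\Lambda$ on $(p(w_j),R'/2)$. The run is therefore launched at time $j$ and scale $R'$.

**Step 3: the start.**

Initially, let $\psi_p''=\Lambda$ on $(0,1)$ and zero elsewhere, let $\psi_q''=\delta\Lambda$ on $(0,\infty)$, and let $\psi_r=0$. Take $w_0=10(e_p+e_q)$. Then $F$ is armed at scale $1$ with $g=\Lambda$, and $w_0\in\Omega$ has $p(w_0)=q(w_0)=5$.

Fix a number $\bar\rho$ with $\bar\rho/2\le\rho_0\le\bar\rho$. For a prescribed schedule, take $\bar\rho=\rho_0$. The two possible values of $\Lambda$ differ by the factor $10^{10}$, so we can choose $A$ such that one of the following cases occurs.

- If $\bar\rho\eta_0\Lambda\le1/5$, then (7) gives $v_1\in\mathcal K\setminus\{0\}$ and $\rho_0\|v_1\|\le1/4$. By (6), the run is parked at time $1$ and scale $1$.
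- If $\bar\rho\eta_0\Lambda\ge10^9$, put $R'=\bar\rho\|v_1\|/20\ge4\cdot10^7$. Relabel and apply (12). By (7), the run is launched at time $0$ and scale $R'$.

**Step 4: the error.**

Alternate Steps 1 and 2. If Step 2 finds no loaded time, the construction stops after covering all $k\le t+T$. Otherwise it continues forever, with scales tending to infinity. In that case each $\psi_i$ is eventually fixed on every bounded interval, so the limit $F$ is well defined and produces the constructed run.

From a parking time at scale $R$ to the next parking time, the coordinate labelled $q$ at the first of these times stays at least $4R$. The same holds from time $0$ with $R=1$. Its function has second derivative $\delta\Lambda$ on $(\delta R,4R)$, and this is never changed. Thus, on that stretch,

$$F(w_k)\ge4\delta\Lambda R^2,\qquad\psi_q'(q(w_k))\ge3\delta\Lambda R.$$

Write $\nabla F(w_k)=\sum_i\alpha_ie_i$, with $\alpha_i=\psi_i'(e_i^Tw_k)+\frac23e_i^Tw_k$. Some $i$ has $e_i^Tw_k\le0$, and hence $\alpha_i\le0$. Taking the inner product with $(e_q-e_i)/\sqrt3$ gives

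$$\|\nabla F(w_k)\|\ge\tfrac{\sqrt3}2(\alpha_q-\alpha_i)\ge2\delta\Lambda R.$$

Finally, $F(w_0)\le5\Lambda$ and $\|\nabla F(w_0)\|\le2\Lambda$. So $\mathcal E(w_k)\ge\delta^2R^2\mathcal E(w_0)$ for both error measures, and both claims follow. □

### A.3. Proof of Theorem 1

Take $\kappa_0=8C_0/c_0$ and $c=\min\{1/(64C_0),\,c_0/(4\sqrt{C_0})\}$. If $b_2<1/c_0$, Lemma 1 gives both parts. Assume that $b_2\ge1/c_0$.

If $b_2\le\kappa/C_0$, apply Lemma 2 with $M=T=1$. Every time is loaded, so both parts follow.

If $b_2>\kappa/C_0$, let

$$M=\big\lceil\sqrt{C_0b_2/\kappa}\,\big\rceil\le2\sqrt{C_0b_2/\kappa},\qquad T=\lfloor c_0b_2/M\rfloor.$$

Then $M^2\le c_0b_2/2$. Hence $T\ge2M$ and $T\ge c_0b_2/(2M)\ge c\sqrt{\kappa b_2}$. Lemma 2 gives (i).

Under (4), we have $\min\{m,1/(1-\beta)\}\ge4M$. Since $W<2M$, it follows that $\beta^W\ge1-W(1-\beta)\ge1/2$. A time $\ell$ is therefore loaded exactly when $\{\ell+1,\dots,\ell+W\}$ contains no multiple of $m$. At most $W<T$ consecutive times are unloaded, and Lemma 2 gives (ii).

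The construction in Lemma 2 looks ahead only to identify the loaded times and to choose $\bar\rho$. In the setting of (ii), the loaded times are the same for all choices of $\beta_k\in[\beta,1]$, and $\bar\rho=M$ is always valid. This proves the statement about momenta that depend on the run. □

### A.4. Proof of Theorem 2

Let $\gamma=1/b_2$, $\tau=1/(1-\beta)$ and $\lambda=\gamma\kappa\tau$, so that $\lambda\tau\le1/30$. Define $\sigma_0=0$ and $\sigma_{k+1}=\beta_k\sigma_k+\eta_k$. Since $\eta_k\le\gamma/\mu$, we have

$$L\sigma_k\le\lambda,\qquad2L\eta_k\le\frac1{4\tau}.$$

Write $g_k=\nabla F(y_k)=G_k$, $r_k=\nabla F(w_k)$ and $\theta_k=\eta_k/\sigma_{k+1}\in(0,1]$. Then $v_k=-\sigma_ku_k$, where $u_0=0$ and $u_{k+1}=(1-\theta_k)u_k+\theta_kg_k$. Put

$$\Delta_k=r_{k+1}-r_k,\qquad d_k=r_k-u_k,\qquad E_k=\sqrt{L\sigma_k}\,\|d_k\|,$$

$$D_k=-\Delta_k^Tu_{k+1}=h_{k+1}\sigma_{k+1}\|u_{k+1}\|^2.$$

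We use the inequality $\|\nabla F(x)-\nabla F(z)\|^2\le L(\nabla F(x)-\nabla F(z))^T(x-z)$, valid for convex $L$-smooth $F$ (Nesterov, 2004, Theorem 2.1.5). It gives $\|\Delta_k\|^2\le L\sigma_{k+1}D_k\le\lambda D_k$. Hence

$$\|r_{k+1}\|^2-\|r_k\|^2\le2\Delta_k^Tr_{k+1}\le-2D_k+2\sqrt{D_k}\,E_{k+1}\le-D_k+E_{k+1}^2.\tag{13}$$

Next we bound $E_{k+1}$. Let $\xi_k=g_k-r_{k+1}$. The point $z=w_{k+1}+\eta_ku_{k+1}$ lies between $w_k$ and $w_{k+1}$. The same inequality and the monotonicity of $\nabla F$ give $\|\nabla F(z)-r_{k+1}\|^2\le\lambda D_k$. Also, $y_k-z=\eta_k(\xi_k+d_{k+1})$. Thus

$$\|\xi_k\|\le\sqrt{\lambda D_k}+L\eta_k(\|\xi_k\|+\|d_{k+1}\|),$$

and so $\|\xi_k\|\le2\sqrt{\lambda D_k}+2L\eta_k\|d_{k+1}\|$.

We have $d_{k+1}=(1-\theta_k)(d_k+\Delta_k)-\theta_k\xi_k$ and $(1-\theta_k)^2\sigma_{k+1}\le\beta\sigma_k$. It follows that

$$(1-2L\eta_k)E_{k+1}\le\sqrt\beta\,E_k+2\lambda\sqrt{D_k}.$$

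Since $\sqrt\beta\le1-\frac1{2\tau}$, this yields $E_{k+1}\le(1-\frac1{4\tau})E_k+3\lambda\sqrt{D_k}$. By convexity of the square,

$$E_{k+1}^2\le\big(1-\tfrac1{4\tau}\big)E_k^2+36\tau\lambda^2D_k.$$

Multiplying by $8\tau(1+\frac1{4\tau})$ gives

$$8\tau(E_{k+1}^2-E_k^2)\le-2E_{k+1}^2+360\tau^2\lambda^2D_k\le-2E_{k+1}^2+D_k/2.\tag{14}$$

Let $\Phi_k=\|r_k\|^2+8\tau E_k^2$ and $x_k=h_k\sigma_k\le\lambda$. Adding (13) and (14) gives $\Phi_{k+1}-\Phi_k\le-D_k/2-E_{k+1}^2$. On the other hand,

$$x_{k+1}\Phi_{k+1}\le2D_k+2E_{k+1}^2+8\lambda\tau E_{k+1}^2\le2D_k+4E_{k+1}^2.$$

Hence $(1+x_{k+1}/4)\Phi_{k+1}\le\Phi_k$. Since $E_0=0$ and $x_k\le1$,

$$\|r_N\|^2\le\|r_0\|^2\exp\Big(-\frac15\sum_{k=1}^Nh_k\sigma_k\Big).\tag{15}$$

For $k\ge2$, we have $h_k\sigma_k\ge\mu\eta_{k-1}\ge\gamma/\kappa$. This proves (i).

For (ii), let $s=\lceil\tau/2\rceil\le\tau$. If $N\le s$, the claimed factor exceeds one, and (15) suffices. Otherwise, note that $\sigma_k=\sum_{j<k}\beta^{k-1-j}\eta_j$ and that $\beta^{i-1}\ge1/2$ for $1\le i\le s$. Using $x\ge1+\ln x$ and telescoping the terms $\ln h_j$, we obtain

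$$\sum_{k=1}^Nh_k\sigma_k\ge\frac\gamma2\sum_{i=1}^s\sum_{j=1}^{N-s}\frac{h_{j+i}}{\hat h_j}\ge\frac{\gamma s}2\Big(N-s-s\ln\kappa-\sum_{j=1}^{N-s}\ln\frac{\hat h_j}{h_j}\Big).$$

With $\nu=\gamma s/10\le1$, inequality (15) becomes

$$\|r_N\|^2\le\|r_0\|^2\,e^{-\nu N}e^{\nu s(1+\ln\kappa)}\prod_{j=1}^{N-s}(\hat h_j/h_j)^\nu.$$

By Jensen's inequality, each factor of the product has conditional mean at most one. Finally, $\nu s(1+\ln\kappa)\le\gamma\tau^2\kappa/10\le1/300$ and $\nu\ge\tau/(20b_2)$. This proves (ii). □

### A.5. Proof of Theorem 3

Write $b=b_2$ and $H=\kappa/2$. Let $f_i(w)=\frac t2a_iw^2$ and $w_0=1$, with $t\in\{1,2\}$. Take $a_i=H$ for $j$ indices and $a_i=1$ for the others.

A batch misses all $j$ indices with probability $q_j=\binom{n-j}b/\binom nb$. By hypothesis, $q_0>b/H\ge q_{n-b}$. Choose the least $j$ with $q:=q_j\le b/H$.

Whatever secant pairs are used, $\eta_1,\dots,\eta_N$ are independent copies of $X/t$, where $X=1/\sum_{i\in S_2}a_i$. Let $Z$ count the large coefficients in the batch, and put $Y=\mathbb E[\mathbf 1_{Z\ge1}/Z]$. Then $\mathbb EX^2\ge q/b^2$ and $\mathbb EX\le q/b+Y/H$. So $\chi:=(\mathbb EX)^2/\mathbb EX^2$ satisfies

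$$\sqrt\chi\le\sqrt q+\frac{bY}{H\sqrt q}.$$

We bound this using $q_j/q_{j-1}=1-b/(n-j+1)$.

- If $j\le n/4$, the ratio is at least $1/3$. Thus $q\ge b/(3H)$, and $Y\le1$ gives $\sqrt\chi\le(1+\sqrt3)\sqrt{b/H}$.
- If $j>n/4$, the ratio is at least $1/(b+1)$, so $q\ge1/(2H)$. The identity $\binom jz/(z+1)=\binom{j+1}{z+1}/(j+1)$ and Vandermonde's formula give
$$Y\le2\,\mathbb E\frac1{Z+1}\le\frac{2(n+1)}{(j+1)(b+1)}\le\frac8{b+1}.$$
Thus $\sqrt\chi\le(1+8\sqrt2)\sqrt{b/H}$.

In both cases, $\chi\le320b/\kappa$.

Condition on the coefficients and indices of the method. By induction, $\widehat w=P(\eta_1,\dots,\eta_N)$ for a polynomial $P$ that is affine in each variable. Minimizing over $\alpha'$ shows that $\mathbb E(\alpha+\alpha'\eta_k)^2\ge(1-\chi)\alpha^2$ for all real $\alpha,\alpha'$. Applying this to one variable at a time gives

$$\mathbb EP^2\ge(1-\chi)^NP(0,\dots,0)^2.$$

Now $P(0,\dots,0)=1-t\zeta$, where $\zeta$ does not depend on $t$. Since $(1-\zeta)^2+(1-2\zeta)^2\ge1/5$, one choice of $t$ gives $\mathbb E(1-t\zeta)^2\ge1/10$. This proves the first claim. The second follows from $1-x\ge e^{-2x}$ on $[0,1/2]$. □
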